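\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\allowdisplaybreaks
\newcommand\R{\mathbb R}
\newcommand\D{{\rm D}}
\newcommand\im{{\rm Im\,}}
\newcommand\rk{{\rm rank\,}}
\newcommand\dist{{\rm dist}}

\begin{document}
\begin{frontmatter}
\title{Coordinate-free jumps of nonlinear differential-algebraic equations: a half-index law and an impossibility theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks when the jump of a nonlinear DAE of arbitrary index can be independent of the coordinates and of state-dependent recombinations of the equations. We call a jump admissible if it preserves the state of every ODE that is a linear combination of the given equations. First, for DAEs with a vector relative degree, we prove that an initial value near the consistency space has an admissible jump if and only if it satisfies the first $\lfloor\nu_i/2\rfloor$ constraints in each chain of $\nu_i$ explicit and hidden constraints. For DAEs with a decoupled Weierstrass form this jump is unique, which gives a coordinate-free consistency projector that covers impulsive jumps. Then we treat all regular DAEs whose consistency space has positive dimension. An initialization method that depends continuously on the DAE can be coordinate-free around a consistent point only if the index is one and $\ker E$ is involutive, and it is then the projector of Chen and Trenn. Next, for global Weierstrass forms and under a growth condition, we obtain the admissible jumps as limits of a singular perturbed system. Finally, we show that the plastic impact law and the two-capacitor paradox lie on opposite sides of the threshold.
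\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:1}
The object of this paper is a square differential-algebraic equation (DAE)
\begin{align}\label{Eq:DAE}
\Xi:\ E(x)\dot x=F(x),
\end{align}
with $E$ and $F$ smooth on an open set $X\subseteq\R^n$. When $E$ is singular, the classical solutions in general fill only a subset $M^*$ of $X$, the consistency space. A switch may place the state at a point $x^-\notin M^*$, and one then has to name a point $x^+\in M^*$ from which the motion continues. The same DAE can be written in many ways, since we may change the coordinates and multiply (\ref{Eq:DAE}) by an invertible matrix $Q(x)$. We call a rule $x^-\mapsto x^+$ \emph{coordinate-free} if it is unaffected by both operations.

For a regular linear DAE, the Weierstrass form splits the state space into $M^*$ and a space of jump directions. The resulting consistency projector (see \cite{LT09}) is invariant under constant transformations, and it describes the limits of convergent linear singular perturbations (\cite{Cobb82}). \cite{Sch99} posed the re-initialization of nonlinear implicit systems as an open problem.

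A nonlinear jump rule was given by \cite{LT12}. \cite{CT21} observed that it is not coordinate-free. For DAEs of index one with involutive $\ker E$, they constructed a decoupled normal form, a coordinate-free projector and a singular perturbed approximation. Later, \cite{CT22} introduced impulse-free jumps, which follow curves tangent to $\ker E$. Jumps accompanied by Dirac impulses were treated by \cite{KT17} and \cite{Ben25}, who work with a fixed set of equations in which the impulsive variables enter linearly. These works leave open whether a coordinate-free rule exists beyond the impulse-free case.

It is tempting to expect that a decoupled normal form gives such a rule for every index. This fails already for
$$
\dot z=0,\qquad 0=\xi_1,\qquad \dot\xi_1=\xi_2 .
$$
The variable $\tilde z=z+\xi_1^2$ satisfies $\dot{\tilde z}=2\xi_2\xi_1$, and the right-hand side is a multiple of the constraint. Hence $(\tilde z,\xi)$ obeys the same equations as $(z,\xi)$, but no jump from $\xi_1\ne0$ preserves both $z$ and $\tilde z$.

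Our aim is to find how far this obstruction reaches. We obtain the following results.
\begin{itemize}
\item \emph{Half-index law} (Theorem \ref{Thm:half}). Let the DAE have a vector relative degree $(\nu_1,\dots,\nu_m)$. From a point near $M^*$, a jump that respects all ODEs contained in the DAE exists exactly when the first $\lfloor\nu_i/2\rfloor$ constraints of the $i$-th chain hold, for every $i$. No involutivity and no linearity in the impulsive variables are assumed.
\item \emph{Consistency projector} (Theorem \ref{Thm:proj}). If the DAE has a decoupled Weierstrass form, then all Weierstrass charts give the same jump from these initial values. From any other initial value near a generic consistent point, a suitable chart gives any nearby consistent point that we wish.
\item \emph{Impossibility} (Theorem \ref{Thm:imp}). Let the DAE be any regular DAE with $\dim M^*\ge1$. A method that depends continuously on $(E,F)$ can be coordinate-free around a consistent point only under the two hypotheses of \cite{CT21}, and it then equals their projector.
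\end{itemize}

Section \ref{sec:2} fixes the notions of equivalence and regularity. Section \ref{sec:3} contains the half-index law and the projector, and Section \ref{sec:4} the impossibility theorem. In Section \ref{sec:5} the same threshold appears for singular perturbations. Section \ref{sec:6} gives two physical examples and Section \ref{sec:7} concludes.

\section{Notations and preliminaries}\label{sec:2}
Smooth means $\mathcal C^\infty$, and $\D q$ is the Jacobian of a map $q$. Vector fields act on functions as derivations, so that $fq=\D q\cdot f$ and $[f,g]=fg-gf$. Balls are open and centered at the origin. A family of DAEs \emph{converges on} an open set $W$ if, on each compact subset of $W$, the maps $E$ and $F$ are eventually defined and converge uniformly with all derivatives.

\begin{defn}[external equivalence]
A diffeomorphism $\psi:X\to\tilde X$ and a smooth map $Q:X\to GL(n,\R)$ carry $\Xi=(E,F)$ to the \emph{ex-equivalent} DAE $\tilde\Xi=(\tilde E,\tilde F)$ defined by
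$$
\tilde E(\psi(x))\D\psi(x)=Q(x)E(x),\quad \tilde F(\psi(x))=Q(x)F(x).
$$
If $\psi$ and $Q$ are given on an open subset of $X$, we call $\tilde\Xi$ a \emph{representation} of $\Xi$ with \emph{chart} $\psi$.
\end{defn}

We use the geometric reduction method (see \cite{RR02,CR22}). Put $M_0=X$, $B_0(x)=\R^n$ and, for $k\ge0$,
\begin{align*}
B_{k+1}(x)&=E(x)T_xM_k\quad(x\in M_k),\\
M_{k+1}&=\{x\in M_k\,|\,F(x)\in B_{k+1}(x)\}.
\end{align*}

\begin{defn}[regular DAE]
$\Xi$ is \emph{regular} if, for every $k\ge0$, the set $M_k$ is nonempty, $B_{k+1}$ has constant rank on $M_k$, and the section of $B_k/B_{k+1}$ over $M_k$ induced by $F$ is transversal to the zero section.
\end{defn}

By induction, $M_k$ is then a submanifold of dimension $\rk B_k$. The numbers
$$
m_k=\dim M_{k-1}-\dim M_k=\dim(\ker E\cap TM_{k-1})
$$
do not increase. We assume $m:=m_1\ge1$. The \emph{chain lengths} are $\nu_i=\#\{k\,|\,m_k\ge i\}$, $1\le i\le m$, and the \emph{index} is $\nu=\nu_1$. The consistency space is $M^*=M_\nu$, and we write $d=\dim M^*$. The map $E:TM^*\to B_\nu$ is bijective, so the solutions of $\Xi$ are the integral curves of a vector field $f^*$ on $M^*$. All these objects are preserved by ex-equivalence.

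A point of $M^*$ is \emph{ordinary} if $f^*$ is nonzero there or vanishes identically near it. Ordinary points are open and dense in $M^*$. Near each of them $f^*$ is constant in suitable coordinates.

\begin{defn}[chain form and Weierstrass form]
A DAE in the variables $z\in\R^d$ and $\xi_{i,j}$, $1\le i\le m$, $1\le j\le\nu_i$, is in \emph{chain form} \textbf{(CF)} if it reads
\begin{align}\label{Eq:CF}
\left\lbrace\begin{aligned}
\dot z&=f_0(z,\xi)+\textstyle\sum_{i}G_i(z,\xi)\dot\xi_{i,\nu_i},\\
0&=\xi_{i,1},\qquad \dot\xi_{i,j}=\xi_{i,j+1}\quad(j<\nu_i).
\end{aligned}\right.
\end{align}
We abbreviate the second line by $N\dot\xi=\xi$. If the first line is $\dot z=f^*(z)$, the DAE is in \emph{nonlinear Weierstrass form} \textbf{(NWF)}. A chart that leads to the \textbf{(NWF)} is a \emph{Weierstrass chart}.
\end{defn}

A DAE in \textbf{(CF)} is regular, with $M_k=\{\xi_{i,j}=0,\ j\le k\}$. This form is due to \cite{CR22}. It is obtained locally whenever $\Xi$ can be written as $\dot x=f(x)+g(x)v$, $0=h(x)$, with $v$ free and with a vector relative degree: one takes $\xi_{i,j}=f^{j-1}h_i$ (see \cite{Isi95}, Section 5.1). This covers all regular DAEs of index one, all Hessenberg DAEs and all regular linear DAEs. For $\nu=1$ the \textbf{(NWF)} is the index-1 nonlinear Weierstrass form of \cite{CT21}.

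\section{Half-index law and nonlinear consistency projector}\label{sec:3}
\cite{CT21} justify their projector by noting that a variable governed by its own ODE cannot jump, because nothing would balance the impulse in its derivative. We apply this principle to every ODE that the DAE contains.

\begin{defn}[admissible jump]\label{Def:adm}
Let $U\subseteq X$ be open. A smooth map $q:U\to\R^p$ is a \emph{closed subsystem} if there are a smooth matrix $L$ on $U$ and a smooth vector field $a$ on a neighborhood of $q(U)$ such that
\begin{align}\label{Eq:closed}
\D q=LE,\qquad a\circ q=LF .
\end{align}
A jump from $x^-\in U$ to $x^+\in M^*\cap U$ is \emph{admissible} (in $U$) if $q(x^+)=q(x^-)$ for every closed subsystem $q$ on $U$.
\end{defn}

Condition (\ref{Eq:closed}) says that $\dot q=a(q)$ is a linear combination of the rows of (\ref{Eq:DAE}); no row may be differentiated. The case $a=0$ is that of a conservation law. Admissibility is preserved by ex-equivalence, since we may replace $L$ by $LQ^{-1}$. Every impulse-free jump in $U$ is admissible, because $\D q$ vanishes on $\ker E$.

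For a DAE in \textbf{(CF)} on $U$, we define the \emph{middle manifold}
\begin{align}\label{Eq:S}
S=\{(z,\xi)\in U\,|\,\xi_{i,j}=0\text{ whenever }2j\le\nu_i\}.
\end{align}

\begin{thm}[half-index law]\label{Thm:half}
Let $\Xi$ be in \textbf{(CF)} on $U$ and fix $x_p\in M^*\cap U$.
\begin{itemize}
\item[(i)] No admissible jump starts in $U\setminus S$.
\item[(ii)] There is a neighborhood $V\subseteq U$ of $x_p$ such that every $x^-\in S\cap V$ has a jump that is admissible in $U$. Its end point can be chosen to depend smoothly on $x^-$.
\end{itemize}
In particular, near $M^*$ the manifold $S$ does not depend on the choice of the chain form.
\end{thm}

\begin{pf}
(i) For $2k\le\nu_i$ put
\begin{align}\label{Eq:c}
c_{i,k}(\xi)=\sum_{j=1}^{2k-1}(-1)^{j-1}\xi_{i,j}\,\xi_{i,2k-j}.
\end{align}
Write $t_j=\xi_{i,j}\xi_{i,2k+1-j}$. The equations $\dot\xi_{i,j}=\xi_{i,j+1}$ with $j\le2k-1<\nu_i$ give
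\begin{align}\label{Eq:dc}
\frac{d}{dt}c_{i,k}=\sum_{j=1}^{2k-1}(-1)^{j-1}(t_j+t_{j+1})=2\xi_{i,2k}\,\xi_{i,1}.
\end{align}
Subtracting $2\xi_{i,2k}$ times the equation $0=\xi_{i,1}$, we see that $\dot c_{i,k}=0$ is a linear combination of the rows of $N\dot\xi=\xi$. Thus $c_{i,k}$ is a closed subsystem, and it vanishes on $M^*$.

If $x^-=(z^-,\xi^-)\notin S$, then some chain has a first nonzero entry $\xi^-_{i,k}$ with $2k\le\nu_i$. Every term of (\ref{Eq:c}) with $j\neq k$ contains an earlier entry, so
\begin{align}\label{Eq:cne}
c_{i,k}(\xi^-)=(-1)^{k-1}(\xi^-_{i,k})^2\ne0 .
\end{align}
Hence no jump from $x^-$ preserves $c_{i,k}$.

(ii) Write $\partial_{i,j}=\partial/\partial\xi_{i,j}$ and define
$$
f=f_0\,\partial_z+\sum_i\sum_{j<\nu_i}\xi_{i,j+1}\partial_{i,j},\qquad g_i=G_i\,\partial_z+\partial_{i,\nu_i}.
$$
Put $g_{i,0}=g_i$ and $g_{i,s+1}=[g_{i,s},f]$. Applying these fields to the coordinates $\xi_{l,j}$ gives, by induction on $s$,
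\begin{align}\label{Eq:gis}
g_{i,s}=\partial_{i,\nu_i-s}+G_{i,s}(z,\xi)\,\partial_z,\qquad 0\le s<\nu_i,
\end{align}
with smooth maps $G_{i,s}$.

Let $I_s$ be the ideal of $\mathcal C^\infty(U)$ generated by all $\xi_{l,j}$ with $j\le s$, so that $I_0=\{0\}$. Then
\begin{align}\label{Eq:ideals}
fI_s\subseteq I_{s+1},\qquad g_iI_s\subseteq I_s\quad\text{if }s<\nu_i .
\end{align}
Let $q$ be a closed subsystem. We claim that, componentwise,
\begin{align}\label{Eq:key}
g_{i,s}\,q\in I_s,\qquad 0\le s<\nu_i .
\end{align}
We have $Eg_i=0$, and the entries of $Ef-F$ lie in $I_1$. So (\ref{Eq:closed}) yields $g_iq=0$ and $fq-a(q)\in I_1$. By induction, $f^bq-a_b(q)\in I_b$, where $a_0={\rm id}$ and $a_{b+1}=\D a_b\cdot a$. Since $g_i$ annihilates $a_b(q)$, (\ref{Eq:ideals}) gives $g_if^bq\in I_b$ for $b<\nu_i$. Therefore $f^{s-b}g_if^bq\in I_s$ for $b\le s<\nu_i$. The operator $g_{i,s}$ is an integer combination of the operators $f^{s-b}g_if^b$, which proves (\ref{Eq:key}).

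Now let $x^-\in S$. Only the entries $\xi_{i,j}$ with $2j>\nu_i$ can be nonzero. We bring them to zero one at a time, in increasing order of $j$. To remove $\xi_{i,j}$ we follow the flow of $g_{i,\nu_i-j}$ for the time $-\xi^-_{i,j}$. By (\ref{Eq:gis}) this changes no other entry of $\xi$. During this step all entries with second index less than $j$ are zero, so every function in $I_{j-1}$ vanishes along the path. The inequality $2j>\nu_i$ means that
$$
\nu_i-j\le j-1 .
$$
By (\ref{Eq:key}), every closed subsystem is therefore constant along the path.

After the last step we reach a point $x^+\in M^*$ with $q(x^+)=q(x^-)$ for all $q$. The flow times tend to zero as $x^-\to x_p$. So the paths stay in $U$ for $x^-$ near $x_p$, and $x^+$ is smooth in $x^-$.

The last assertion follows by applying (ii) to one chain form and (i) to the other on a common domain.
\end{pf}

\begin{rem}
The ingredients of the proof are classical. Formula (\ref{Eq:dc}) is Lagrange's identity for the skew operator $(d/dt)^{2k-1}$. Successive flows of the fields $g_{i,s}$ were used by \cite{BI91} to construct normal forms. We may also describe $S$ by $\xi\in\bigcap_k(\im N^k+\ker N^k)$, which is the middle step of the monodromy filtration of $N$ (\cite{Del80}, Section 1.6).
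\end{rem}

\begin{thm}[consistency projector]\label{Thm:proj}
Let $\Xi$ be in \textbf{(NWF)} on $U=Z\times B$, where $Z\subseteq\R^d$ is open and $B$ is a ball or $\R^{n-d}$. Define $\Omega:S\to M^*$ by $\Omega(z,\xi)=(z,0)$.
\begin{itemize}
\item[(i)] For $x^-\in S$, the only admissible jump ends at $\Omega(x^-)$. Every Weierstrass chart $\tilde\psi=(\tilde z,\tilde\xi)$ on $U$ gives this jump, i.e., $\tilde\psi(\Omega(x^-))=(\tilde z(x^-),0)$.
\item[(ii)] Let $d\ge1$ and let $f^*$ be constant, as can be arranged near an ordinary point. If $x^-\in U\setminus S$, then for every $x^+\in M^*\cap U$ there is a Weierstrass chart on $U$ with $\tilde\psi(x^+)=(\tilde z(x^-),0)$. Moreover, there is an ex-equivalence that leaves the equations unchanged, fixes $x^-$ and moves every consistent point.
\end{itemize}
\end{thm}

\begin{pf}
(i) In the \textbf{(NWF)} we have $g_{i,s}=\partial_{i,\nu_i-s}$. The path in the preceding proof therefore stays in $U$ for every $x^-\in S$ and ends at $\Omega(x^-)$. No other end point is admissible, since $z$ is a closed subsystem. The map $\tilde z$ is also a closed subsystem, and $\tilde\xi=0$ on $M^*$. This gives the second assertion.

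(ii) By (\ref{Eq:cne}), choose $c=c_{i,k}$ with $c(\xi^-)\ne0$. There is a row $L(\xi)$ with $\D c=LN$ and $L\xi=0$. For $v\in\R^d$ and $\kappa\in\R$, the pair
\begin{align}\label{Eq:sym}
\sigma(z,\xi)=\big(z+(c(\xi)-\kappa)v,\ \xi\big),\quad
Q=\left[\begin{smallmatrix}I&vL\\0&I\end{smallmatrix}\right]
\end{align}
carries the equations $\dot z=f^*$, $N\dot\xi=\xi$ to themselves. For the first assertion take $\kappa=0$ and $v=(z^+-z^-)/c(\xi^-)$. For the second take $\kappa=c(\xi^-)$ and any $v\ne0$.
\end{pf}

We call $\Omega$ the \emph{nonlinear consistency projector}. For $\nu=1$ we have $S=U$, and $\Omega$ is the projector of \cite{CT21}. In the \textbf{(NWF)}, impulse-free jumps start exactly on $\{N\xi=0\}$. This set equals $S$ for $\nu\le2$ and is strictly smaller for $\nu\ge3$. Thus from index three on, $\Omega$ includes impulsive jumps.

The \textbf{(NWF)} is, away from exceptional points, also necessary for uniqueness.

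\begin{prop}
Let $\Xi$ be in \textbf{(CF)} on $U$ and suppose that no point has two admissible jumps. Then $\Xi$ is locally ex-equivalent to the \textbf{(NWF)} at every point of an open dense subset of $\{x\in M^*\cap U\,|\,f^*(x)\ne0\}$.
\end{prop}

\begin{pf}
By assumption, the closed subsystems separate the points of $M^*\cap U$. Let $O$ be a nonempty open subset of $M^*\cap U$ on which $f^*\neq0$. Choose a closed subsystem $q$ and a point $x_p\in O$ for which the rank of $q|_{M^*}$ at $x_p$ is maximal. For any closed subsystem $q'$, the pair $(q,q')$ is again one. By maximality, $q'$ is locally constant on the level manifold of $q|_{M^*}$ through $x_p$. Hence this manifold has dimension zero, and the rank is $d$.

It follows that $a(q(x_p))=\D q\cdot f^*(x_p)\ne0$. After a local change of coordinates in $\R^p$ we have $a=(1,0,\dots,0)$. Complete $q_1$ by $d-1$ other components of $q$ to a map $\zeta$ that is a chart of $M^*$ at $x_p$. The equation $\dot\zeta=(1,0,\dots,0)$ is a combination of the rows of (\ref{Eq:CF}) in which the first line has the invertible coefficient $\partial\zeta/\partial z$. So it can replace that line, and $(\zeta,\xi)$ is a Weierstrass chart near $x_p$.
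\end{pf}

\begin{exmp}\label{Ex:sharp}
For regular DAEs without a chain form, both parts of Theorem \ref{Thm:half} can fail. The DAE
$$
\dot z=1,\quad 0=x_1,\quad 0=x_2,\quad \dot x_1+x_3\dot x_2=x_3
$$
on $\R^4$ has chain lengths $(2,1)$. A closed subsystem is annihilated by $\partial_{x_3}$, by $\partial_{x_2}-x_3\partial_{x_1}$ and by their bracket, so it depends on $z$ only. Hence every point has exactly one admissible jump.

Now let $u,v,w\in\R^2$ and let $J$ be the rotation by $\pi/2$. Near the origin, the DAE
$$
0=u,\quad \dot u=v+\|v\|^2Jw,\quad \dot v=w
$$
has chain lengths $(3,3)$. The function $q=\frac14\|v\|^4-(Jv)^Tu$ satisfies $\dot q=-(Jw)^Tu$, so it is a conservation law. Hence no point with $u=0$, $v\ne0$ has an admissible jump.
\end{exmp}

\section{Coordinate-free initialization of regular DAEs}\label{sec:4}
In this section we assume neither a chain form nor admissibility of the jumps. We only ask that the answer depend continuously on the data. Fix $n$ and the chain lengths.

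\begin{defn}[initialization method]\label{Def:method}
A \emph{method} $\mathcal R$ assigns to each regular DAE $\Xi$ with these chain lengths an open neighborhood $D_\Xi$ of its consistency space $M^*$, and a map $\mathcal R_\Xi:D_\Xi\to M^*$ that is the identity on $M^*$.

The method is \emph{continuous} if the following holds for such DAEs with a common domain $W$. Whenever $\Xi_k\to\Xi_0$ on $W$ and $x_k\to x\in D_{\Xi_0}$, we have $x_k\in D_{\Xi_k}$ for large $k$ and $\mathcal R_{\Xi_k}(x_k)\to\mathcal R_{\Xi_0}(x)$.

The method is \emph{coordinate-free for $\Xi$ at $x$} if the point $\psi^{-1}(\mathcal R_{\tilde\Xi}(\psi(x)))$ is the same for all representations $\tilde\Xi$ of $\Xi$ whose chart $\psi$ satisfies $\psi(x)\in D_{\tilde\Xi}$.
\end{defn}

The last property concerns a single DAE. We first show that every regular DAE has representations that approach a Weierstrass form, even when it has no such form. Step 2 below is a version with parameters of the reduction of regular linear time-varying DAEs to a constant nilpotent part (compare \cite{ELM25}).

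\begin{lem}\label{Lem:scale}
Let $\Xi$ be regular and $x_p\in M^*$. Any chart $z$ of $M^*$ centered at $x_p$ extends to local coordinates $(z,\xi)$, with $M^*=\{\xi=0\}$, that have the following property. There are a ball $Z'\subseteq\R^d$ and representations $\Xi_\mu$ with charts $\psi_\mu=(z,\xi/\mu)$, $\mu>0$, which converge on $Z'\times\R^{n-d}$, as $\mu\to0$, to
$$
\Xi_0:\ \dot z=f^*(z),\quad N\dot\xi=\xi .
$$
\end{lem}

\begin{pf}
\emph{Step 1.} For $1\le k\le\nu$ choose on $M_{k-1}$, near $x_p$, a smooth $m_k\times n$ matrix $Q^k$ whose restriction to $B_{k-1}$ has kernel $B_k$. Extend it to a neighborhood of $x_p$ in $X$. Add a $d\times n$ matrix $Q^0$ that is injective on $B_\nu(x_p)$. Together these rows form a matrix that is invertible near $x_p$.

Put $y^k=Q^kF$. Then $M_k=\{y^1=\dots=y^k=0\}$. By transversality, $(z,y)$ are local coordinates for any extension of $z$. Since $Q^0E$ is bijective on $T_{x_p}M^*$, we can normalize $Q^0$ so that the DAE reads
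\begin{align*}
\dot z-G(z,y)\dot y&=f_0(z,y),\\
E^k_0(z,y)\dot z+\textstyle\sum_jE^k_j(z,y)\dot y^j&=y^k,\qquad 1\le k\le\nu,
\end{align*}
where $f_0(z,0)=f^*(z)$. The matrix $Q^kE$ vanishes on $TM_{k-1}$. So $E^k_0$ and the $E^k_j$ with $j\ge k$ vanish on $M_{k-1}$. For $k\ge2$, the matrix $Q^kE$ maps $T_{x_p}M_{k-2}$ onto $\R^{m_k}$. So $E^k_{k-1}(0,0)$ has full row rank.

Substitute $y=\mu\eta$ and divide the blocks $k\ge1$ by $\mu$. By Taylor's formula the resulting DAEs converge as $\mu\to0$. In the limit the first block is $\dot z=f^*(z)$, and the coefficient of $\dot z$ in block $k$ is linear in $\eta^1,\dots,\eta^{k-1}$. Eliminating $\dot z$ from these blocks, we obtain
\begin{align}\label{Eq:lin}
\dot z=f^*(z),\quad \sum_{j<k}\big(A_{kj}(z)\dot\eta^j+C_{kj}(z)\eta^j\big)=\eta^k,
\end{align}
where $A_{k,k-1}(0)$ has full row rank.

\emph{Step 2.} Let $\mathcal V_k$ be the space of functions $\sum_{j\le k}\ell_j(z)\eta^j$ with smooth rows $\ell_j$, and call $\ell_k$ the leading coefficient. Let $\mathcal V_0=\{0\}$. Write $\alpha\rightsquigarrow\beta$ if $\frac d{dt}\alpha=\beta$ is a linear combination of the rows of (\ref{Eq:lin}).

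We claim that every $\beta\in\mathcal V_k$ with leading coefficient $\ell$ has a predecessor $\alpha\in\mathcal V_{k-1}$, $\alpha\rightsquigarrow\beta$, whose leading coefficient is $\ell A_{k,k-1}$ if $k\ge2$. Moreover, the combination uses block $k$ with coefficient $\ell$ and no later block.

For $k=1$ take $\alpha=0$. For $k\ge2$ put $\alpha_0=\sum_{j<k}\ell A_{kj}\eta^j$. Multiplying block $k$ by $\ell$ and using $\dot z=f^*(z)$ gives $\alpha_0\rightsquigarrow\beta+\beta'$ with $\beta'\in\mathcal V_{k-1}$. By induction $\alpha'\rightsquigarrow\beta'$ for some $\alpha'\in\mathcal V_{k-2}$, and $\alpha=\alpha_0-\alpha'$ proves the claim.

Start with the $m_\nu$ components of $\eta^\nu$. Their predecessors have independent leading coefficients at $z=0$. Complete these by components of $\eta^{\nu-1}$ to $m_{\nu-1}$ functions with independent leading coefficients, take predecessors again, and continue down to $\mathcal V_1$. This gives chains
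$$
0\rightsquigarrow\xi_{i,1}\rightsquigarrow\dots\rightsquigarrow\xi_{i,\nu_i},\qquad \xi_{i,j}\in\mathcal V_j .
$$
Write $\xi=T(z)\eta$. Both $T$ and the matrix that expresses the rows of $\Xi_0$ through those of (\ref{Eq:lin}) are block triangular. Their diagonal blocks depend on $z$ only and are invertible on a ball $Z'$. So the limit in Step 1 is ex-equivalent to $\Xi_0$ on $Z'\times\R^{n-d}$.

Apply this fixed equivalence to the scaled DAEs of Step 1. Their charts become $(z,T(z)y/\mu)$, so the coordinates $(z,T(z)y)$ have the required property.
\end{pf}

We define $S$ by (\ref{Eq:S}) in the coordinates of Lemma \ref{Lem:scale}. It contains $M^*$ near $x_p$ and has codimension $\sum_i\lfloor\nu_i/2\rfloor$. For a DAE in \textbf{(CF)} the given $\xi$ can be used in the lemma, so this agrees with the earlier definition.

\begin{thm}[impossibility]\label{Thm:imp}
Let $\Xi$ be a regular DAE with $d\ge1$, let $x_p\in M^*$, and let $\mathcal R$ be a continuous method. Let $\Sigma$ be the set of points at which $\mathcal R$ is coordinate-free for $\Xi$.
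\begin{itemize}
\item[(i)] If $x_p$ is ordinary, then
$$
\frac{\dist(x,S)}{\dist(x,M^*)}\to0\quad\text{as }x\to x_p,\ x\in\Sigma\setminus M^*.
$$
\item[(ii)] If $\Sigma$ contains a neighborhood of $x_p$, then $\Xi$ has index one, $\ker E$ is involutive near $x_p$, and $\mathcal R_\Xi$ coincides near $x_p$ with the consistency projector of \cite{CT21}.
\end{itemize}
\end{thm}

\begin{pf}
(i) Use Lemma \ref{Lem:scale}. After a change of the coordinates $z$ we may assume that $f^*$ is constant. Let $W=Z\times B$, where $Z$ is a ball with closure in $Z'$ and $B$ is the unit ball. We regard $\Xi_0$ as a DAE on $W$, and choose $\rho\in(0,1)$ such that $(0,\eta)\in D_{\Xi_0}$ whenever $\|\eta\|\le\rho$.

Suppose that the ratio stays away from zero along a sequence $x_k\to x_p$ in $\Sigma\setminus M^*$. Put $\mu_k=\|\xi(x_k)\|/\rho$. Along a subsequence, $\psi_{\mu_k}(x_k)$ tends to a point $y^-=(0,\eta)$ with $\|\eta\|=\rho$ that is not on the middle manifold of $\Xi_0$. Put $y^+=\mathcal R_{\Xi_0}(y^-)$.

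Take the symmetry (\ref{Eq:sym}) with $\kappa=c(\eta)\ne0$, and with $v\ne0$ so small that $\sigma^{-1}(W)$ has compact closure in $Z'\times\R^{n-d}$. Then the DAEs $\Xi_{\mu_k}$ and their images under (\ref{Eq:sym}), both restricted to $W$, are two sequences of representations of $\Xi$ that converge to $\Xi_0$. In both, the image of $x_k$ tends to $y^-$, since $\sigma(y^-)=y^-$.

Because $x_k\in\Sigma$, the two representations yield the same point $x_k^+\in M^*$ for large $k$. By continuity of the method,
$$
\psi_{\mu_k}(x_k^+)\to y^+\quad\text{and}\quad\sigma(\psi_{\mu_k}(x_k^+))\to y^+ .
$$
Thus $\sigma(y^+)=y^+$. This is impossible, since $\sigma$ moves every consistent point.

(ii) The neighborhood contains an ordinary point. If $\nu\ge2$, the manifold $S$ there has positive codimension, and approaching the point in a direction not tangent to $S$ contradicts (i). Hence $\nu=1$. On a neighborhood of $x_p$ contained in $\Sigma\cap D_\Xi$, we can therefore write the DAE as
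$$
\dot z=f_0(z,\xi)+G(z,\xi)\dot\xi,\qquad 0=\xi,
$$
with $\xi\in\R^m$ and $x_p=(0,0)$. In these coordinates write $\mathcal R_\Xi=(\zeta,0)$. The map $\zeta$ is continuous, as constant sequences in Definition \ref{Def:method} show, and $\zeta(z,0)=z$.

We show that $\zeta$ is constant on a family of curves tangent to $\ker E$. For $u,v\in\R^m$ let $P=P_{u,v}(z,s)$ solve
$$
\partial_sP=G(P,su+s^2v)(u+2sv),\qquad P(z,0)=z .
$$
For a small fixed ball $Z$ and all small $u,v$, it is defined for $z\in Z$ and $|s|\le2$. Let $W=Z\times B$, where $B$ is the unit ball with coordinates $\eta=(s,w)\in\R\times\R^{m-1}$. Let $\Xi_0$ be the DAE $\dot z=f^*(z)$, $0=\eta$ on $W$. Fix $\rho\in(0,1)$ and a ball $Z_0\subseteq Z$ with $Z_0\times\{(\rho,0)\}\subseteq D_{\Xi_0}$.

Take small $u\ne0$ and $v\perp u$, and let the columns of $A$ be a basis of $u^\perp$. For small $\mu>0$ put
$$
\chi_\mu(z,s,w)=\big(P(z,s),\ su+s^2v+\mu Aw\big).
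$$
This is a diffeomorphism of $W$ onto its image, and it is the identity on $\{\eta=0\}$. We write the DAE in the chart $\chi_\mu^{-1}$. The constraint becomes $0=[\,u+sv,\ \mu A\,]\eta$. This matrix is invertible, so we can replace the constraint by $0=\eta$. Multiply the differential equation by $(\partial_zP)^{-1}$. Its right-hand side then equals $f^*(z)$ at $\eta=0$, so by Hadamard's lemma we can make it equal to $f^*(z)$ by subtracting a multiple of the constraint. The equation now reads
$$
\dot z+(\partial_zP)^{-1}\big[(\partial_sP-G_\mu(u+2sv))\dot s-\mu G_\mu A\dot w\big]=f^*(z),
$$
where $G_\mu=G\circ\chi_\mu$. By the definition of $P$, these representations converge to $\Xi_0$ as $\mu\to0$.

The point $\chi_\mu(z,\rho,0)$ lies in $\Sigma$ and does not depend on $\mu$. Hence, for $z\in Z_0$,
$$
\big(\zeta(P_{u,v}(z,\rho),\rho u+\rho^2v),\,0\big)=\mathcal R_{\Xi_0}(z,\rho,0).
$$
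The right-hand side does not depend on $u,v$. Letting $u,v\to0$ shows that it equals $(z,0)$. Replacing $(u,v)$ by $(su/\rho,s^2v/\rho^2)$, we obtain
\begin{align}\label{Eq:par}
\zeta\big(P_{u,v}(z,s),\,su+s^2v\big)=z
\end{align}
for $z\in Z_0$, $0\le s\le2$ and all sufficiently small $u\ne0$, $v\perp u$.

The map $(z,u)\mapsto(P_{u,0}(z,1),u)$ is a local diffeomorphism at the origin. So (\ref{Eq:par}) with $v=0$ shows that $\zeta$ is a smooth submersion near $x_p$.

Now take $x=(z',\xi)$ near $x_p$ with $\xi\ne0$. For each orthogonal decomposition $\xi=u+v$ with $u\ne0$, one of the curves in (\ref{Eq:par}) passes through $x$ at $s=1$. Differentiating in $s$, we find that $\D\zeta(x)$ annihilates $(G(x)e,e)$ for $e=\xi+v$. We may take $v=0$, or let $v$ be the projection of $\xi$ on any line through the origin that does not contain $\xi$. The resulting vectors $e$ span $\R^m$. Hence $\ker E\subseteq\ker\D\zeta$, and by continuity this holds also at $\xi=0$.

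Both kernels have dimension $m$, so $\ker E=\ker\D\zeta$ is involutive. The map $\mathcal R_\Xi$ sends each point to the intersection of its leaf with $M^*$. This is the projector of \cite{CT21}.
\end{pf}

\begin{rem}
The hypothesis of (ii) can be met. For index one, let $\varphi=\dist(F,\im E)^2$ and follow the orthogonal projection of $-\nabla\varphi$ on $\ker E$ to its limit in $M^*$. Near a consistent point we have $\dot\varphi=-\|\dot x\|^2\le-\gamma\varphi$, with $\gamma>0$ uniform over nearby DAEs. The remaining path thus has length at most $2\sqrt{\varphi/\gamma}$, so the limit map is a continuous method. Its paths are tangent to $\ker E$, so it is coordinate-free at every point of an index-one \textbf{(NWF)}.

Continuity cannot be dropped. The first DAE of Example \ref{Ex:sharp} has index two and an intrinsically defined jump from every point. By Theorem \ref{Thm:imp}, no continuous method returns this jump in all representations.
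\end{rem}

\section{Singular perturbed system approximation for higher index}\label{sec:5}
One may hope that a singular perturbation selects a jump where invariance does not. To test this, we consider on $\R^n$ the DAEs
\begin{align}\label{Eq:Gamma}
\dot z=f^*(z)+\textstyle\sum_i\Gamma_i(z,\xi)\,\xi_{i,1},\qquad N\dot\xi=\xi .
\end{align}
For all smooth $\Gamma=(\Gamma_1,\dots,\Gamma_m)$ they are representations of the same \textbf{(NWF)}, with $\psi={\rm id}$. Put $k_i=\lfloor\nu_i/2\rfloor$. We impose the following growth condition.
\begin{description}
\item[\textbf{(G)}] For every $R$ there is a $C$ such that $\|\Gamma(z,\xi)\|\le C(1+\|\xi\|)$ whenever $\|z\|\le R$ and $|\xi_{i,j}|\le R$ for all $i$ and all $j\le k_i+1$.
\end{description}
It holds, for example, if $\Gamma$ is affine in the remaining entries of $\xi$.

\begin{defn}[singular perturbed system]
For $0<\epsilon\le1$ let $\epsilon_i=\epsilon^{1/(k_i+1)}$. The ODE $\Xi^\Gamma_\epsilon$ is obtained from (\ref{Eq:Gamma}) by keeping all differential equations and replacing each constraint $0=\xi_{i,1}$ by
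\begin{align}\label{Eq:pert}
-\epsilon_i^{\nu_i}\dot\xi_{i,\nu_i}=\sum_{j=1}^{\nu_i}\binom{\nu_i}{j-1}\epsilon_i^{\,j-1}\xi_{i,j}.
\end{align}
\end{defn}

Equation (\ref{Eq:pert}) is $(1+\epsilon_i\frac d{dt})^{\nu_i}\xi_{i,1}=0$, the stabilization of \cite{Bau72}, here with shorter chains made faster. For $\nu=1$ and $\Gamma=0$ we recover the perturbed system of \cite{CT21}.

\begin{thm}\label{Thm:sp}
Let $(\bar z,\bar\xi)(t,\epsilon)$ be the solution of $\Xi^\Gamma_\epsilon$ starting from $x^-=(z^-,\xi^-)$, and let $\Phi_t$ be the flow of $f^*$.
\begin{itemize}
\item[(i)] Let $x^-\in S$, let $\Phi_t(z^-)$ exist on $[0,T]$, and let $\Gamma$ satisfy \textbf{(G)}. Then the solution exists on $[0,T]$ for small $\epsilon$. As $\epsilon\to0$, we have $\bar\xi(t,\epsilon)\to0$ for $0<t\le T$ and
$$
\sup_{0\le t\le T}\|\bar z(t,\epsilon)-\Phi_t(z^-)\|=O\big(\epsilon^{1/(k_1+1)}\big).
$$
\item[(ii)] Let $x^-\notin S$. If $f^*$ is constant, then for every $z^+\in\R^d$ there is a $\Gamma$ satisfying \textbf{(G)} for which the solution tends to $(\Phi_t(z^+),0)$ for all $t>0$. If $f^*$ is complete, the same holds for every $z^+$ on the orbit of $z^-$.
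\end{itemize}
\end{thm}

\begin{pf}
The variables $Y_j(\tau)=\epsilon_i^{\,j-1-k_i}\bar\xi_{i,j}(\epsilon_i\tau,\epsilon)$ obey a linear ODE that does not depend on $\epsilon$ and has all eigenvalues equal to $-1$. Their initial values grow at most like a power of $1/\epsilon$. So $\bar\xi(t,\epsilon)\to0$ for every $t>0$ and every $\xi^-$.

(i) For $x^-\in S$ we have $\|Y(0)\|\le\|\xi^-\|$, and hence
$$
|\bar\xi_{i,j}(t,\epsilon)|\le C\epsilon_i^{\,k_i+1-j}e^{-t/(2\epsilon_i)} .
$$
The entries with $j\le k_i+1$ are therefore bounded. Since $\nu_i\le2k_i+1$ and $k_i\le k_1$, we also get
$$
\sup_t\|\bar\xi\|=O\big(\epsilon^{-k_1/(k_1+1)}\big),\qquad\int_0^\infty|\bar\xi_{i,1}|\,dt=O(\epsilon).
$$
As long as $\|\bar z-\Phi_t(z^-)\|\le1$, condition \textbf{(G)} shows that the term $\sum_i\Gamma_i\bar\xi_{i,1}$ has $L^1$-norm $O(\epsilon^{1/(k_1+1)})$. Gronwall's inequality gives the stated bound on this interval. For small $\epsilon$ the bound is less than $1$, so the interval is all of $[0,T]$.

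(ii) Choose $c=c_{i,k}$ with $c(\xi^-)\ne0$, and put $\Gamma_l=0$ for $l\ne i$. Identity (\ref{Eq:dc}) uses only differential equations, so it holds for $\Xi^\Gamma_\epsilon$. Put $\Delta(t)=c(\bar\xi(t,\epsilon))-c(\xi^-)$. For constant $f^*$, the choice $\Gamma_i=2\xi_{i,2k}v$ gives
$$
\bar z=z^-+tf^*+\Delta(t)v .
$$
For complete $f^*$, the choice $\Gamma_i=2\theta\xi_{i,2k}f^*(z)$ gives
$$
\bar z=\Phi_{t+\theta\Delta(t)}(z^-).
$$
Now $\Delta(t)\to-c(\xi^-)\neq0$ for $t>0$, while $v\in\R^d$ and $\theta\in\R$ are arbitrary.
\end{pf}

The proof of (ii) uses (\ref{Eq:pert}) only through $\bar\xi\to0$. It therefore applies to every way of relaxing the constraints that keeps the differential equations and drives $\xi$ to zero.

\section{Physical examples}\label{sec:6}
\begin{exmp}[two capacitors]
Connecting two unit capacitors in parallel gives
$$
\dot v_1=-i,\qquad\dot v_2=i,\qquad0=v_1-v_2 .
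$$
With $z=v_1+v_2$, $\xi_1=v_1-v_2$ and $\xi_2=-2i$, this is the index-two DAE of Section \ref{sec:1}, and $S=\{v_1=v_2\}$. The charge $z$ and the energy $\frac14(z^2+\xi_1^2)$ are both conservation laws. For $z>0$, either can serve as the first coordinate of a Weierstrass chart. From $(v_1,v_2)=(1,0)$ the first chart jumps to the common voltage $1/2$ and the second to $1/\sqrt2$.

This is the two-capacitor paradox. Physics selects the first answer, because it keeps the charge balance during the transient. That choice is not contained in the ex-equivalence class of the DAE.
\end{exmp}

\begin{exmp}[plastic impact]
Consider a mechanical system
$$
\dot r=v,\quad M(r)\dot v=b(r,v)+\D h(r)^T\lambda,\quad0=h(r),
$$
with $M$ symmetric positive definite and $\D h$ of full row rank. Take local coordinates $(\theta,h)$ for $r$, and let $p=(\partial r/\partial\theta)^TMv$ be the tangential momentum. Put $z=(\theta,p)$, $\xi_1=h$ and $\xi_2=\D h\,v$, and let $\xi_3$ be the expression for $\dot\xi_2$ given by the differential equations. Then $(z,\xi)$ are local coordinates, and the DAE is in \textbf{(CF)} with all $\nu_i=3$.

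The multiplier $\lambda$ drops out of $\dot z$. By Hadamard's lemma,
$$
\dot z=f^*(z)+A_1(z,\xi_1,\xi_2)\xi_1+A_2(z,\xi_2)\xi_2 .
$$
The variable $\zeta=z-A_2\xi_1$ then satisfies $\dot\zeta=f^*(\zeta)+\Gamma\xi_1$, with $\Gamma$ affine in $\xi_3$. So $(\zeta,\xi)$ is a Weierstrass chart.

Here $S=\{h(r)=0\}$, and $\zeta=z$ on $S$. Thus $\Omega$ preserves the position and the tangential momentum and removes the normal velocity. The plastic impact law is therefore the unique admissible jump from a consistent position, although it requires an impulse in $\lambda$. From an inconsistent position there is no admissible jump.
\end{exmp}

\section{Conclusions}\label{sec:7}
For DAEs with a vector relative degree, admissible jumps near the consistency space exist exactly on the middle manifold $S$, where the first half of each chain of constraints holds. For DAEs in Weierstrass form they define a coordinate-free consistency projector on $S$. In the global case and under a growth condition, this projector also gives the limit of a singular perturbed system. For general regular DAEs with $\dim M^*\ge1$, index one and involutivity of $\ker E$ are necessary for a continuous method to be coordinate-free on a full neighborhood.

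For switched DAEs whose modes have global Weierstrass forms, it follows that a switch has a chart-independent jump whenever the consistency space of the old mode lies in the middle manifold of the new one. From index three on, this is weaker than impulse-freeness. Off the middle manifold, the model in general has to specify which equations remain valid during the jump.

\end{document}
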